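# Mining Significant Substrings of Arbitrary Strings: The Trade-off between Time and Accuracy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The most significant substring (MSS) of a string is the one whose letter counts have the largest chi-square value under a given memoryless model. Sachan and Bhattacharya gave an $O(n^{3/2})$ bound for finding it in a random string of length $n$. We ask how much accuracy a given running time can buy when the string is arbitrary. For any fixed alphabet and model, we give a deterministic algorithm that finds a substring within an *additive* error $\epsilon\le1$ of the maximum in $\tilde O(n/\epsilon)$ time, although the maximum may be of order $n$. The dependence on the alphabet size is linear. We also prove that, under the Orthogonal Vectors Hypothesis, no point of this trade-off can be improved polynomially for all fixed alphabets. For every $0<\gamma\le1$ and $\delta>0$, there is a fixed alphabet on which error $n^{-\gamma}$ cannot be achieved in $O(n^{1+\gamma-\delta})$ time. Under the same hypothesis, the exact problem therefore needs nearly quadratic time on large fixed alphabets. The algorithm extends to the top-$t$, threshold and minimum-length problems, and to the likelihood ratio statistic.

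## 1. MOTIVATION

Let $S$ be a string of length $n$ over an alphabet of $k$ letters. The null model draws letters independently with positive probabilities $P=(p_1,\ldots,p_k)$. A substring of length $l$ with letter counts $Y_1,\ldots,Y_k$ has the chi-square value

$$X^2=\sum_{a=1}^k\frac{(Y_a-lp_a)^2}{lp_a}=\sum_{a=1}^k\frac{Y_a^2}{lp_a}-l. \tag{1}$$

A substring attaining the largest value $X^2_{max}$ is a *most significant substring* (MSS).

Sachan and Bhattacharya [13] analyze their MSS algorithm on strings drawn from the null model and obtain an $O(n^{3/2})$ bound. They then argue informally that other strings are only easier. However, we mine a string because we doubt the null model, and we seldom know what produced the string instead. It is therefore natural to ask what can be guaranteed for every string.

The appropriate measure of accuracy is additive. A p-value decays exponentially in $X^2$, and $X^2_{max}$ can be of order $n$. A small relative error in $X^2$ can thus change the p-value by an exponential factor. In contrast, for $k\ge3$ the density $f$ of the $\chi^2(k-1)$ distribution satisfies $f(x)\le e^{\epsilon/2}f(x+\epsilon)$. Hence an additive error $\epsilon$ changes the chi-square p-value by a factor of at most $e^{\epsilon/2}$.

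PROBLEM 1 ($\epsilon$-MSS). *Given $S$, $P$ and $0<\epsilon\le1$, find a substring whose chi-square value is at least $X^2_{max}-\epsilon$.*

We solve this problem on every string in $\tilde O(kn/\epsilon)$ time (Theorem 1). Here $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$ and $1/p_{min}$, where $p_{min}=\min_a p_a$. For a fixed model, constant error takes near-linear time, and error $n^{-1/2}$ takes $\tilde O(n^{3/2})$ time.

We then show, under the Orthogonal Vectors Hypothesis (OVH), that the exponent $1+\gamma$ for error $n^{-\gamma}$ is the best that holds for all fixed alphabets, for every $0<\gamma\le1$ (Theorem 2). In particular, unless OVH fails, no exact algorithm runs in $O(n^{3/2})$ time on all strings over a sufficiently large fixed alphabet.

Section 2 reviews earlier work, and Section 3 establishes the structure that we exploit. Sections 4 and 5 give the algorithm and its analysis. Section 6 proves the lower bound, Section 7 treats other variants, and Section 8 concludes.

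## 2. RELATED WORK

Dutta and Bhattacharya [9] proposed heuristics for the MSS, and the skipping algorithm of [13] followed. For two letters, $X^2$ is a convex function of the length and one count, so the framework of Bernholt, Eisenbrand and Hofmeister [4] solves the exact problem in linear time. For fixed $k$, testing whether $X^2_{max}$ exceeds a threshold reduces to inner product search in dimension $O(k)$. Geometric methods such as [2] then take $n^{2-\Theta(1/k)}$ time, and this exponent tends to 2 as the alphabet grows.

Earlier approximation results use weaker notions of error. Lipson et al. [10] approximate the largest standardized interval sum within a relative error. Sparse families of windows preserve the detection power of scan statistics under a probabilistic model [15]. Agarwal, Phillips and Venkatasubramanian [1] and Matheny and Phillips [11] give additive approximations for two-class discrepancies that are normalized by the sample size. To guarantee a constant additive error in $X^2$, a relative or normalized error must be of order $1/n$. We know of no earlier algorithm, even for $\epsilon=1$, whose worst-case exponent stays bounded away from 2 over all fixed alphabets.

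Our algorithm combines three known ideas. The first is to replace a ratio by a parametrized difference [8]. The second is the pivot step used to search Monge matrices [3]. Our matrices are not Monge, and unlike those treated by Y. Chen [7], they may violate the Monge inequality in most cells. Each violation is small, however. We control the accumulated error with the third idea, the butterfly schedule for oscillatory integrals [5, 12], which merges row blocks while splitting column blocks.

Our lower bound starts from an encoding lemma of Saha, Xu and Ye [14], who built on Williams [17] and L. Chen [6] to prove hardness of inner product search in low dimension. Those results concern unrestricted point sets. The prefix counts of a string form a walk with unit steps, and every pair of points on the walk competes for the maximum. Our contribution is to embed a point set in such a walk, of almost linear length, without creating false maxima.

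## 3. DEFINITIONS AND OBSERVATIONS

For $0\le i<j\le n$, the pair $(i,j)$ denotes the substring $S[i+1\ldots j]$. We regard scores of substrings as matrix entries, with row $i$ and column $j$. Once the prefix counts have been tabulated in $O(kn)$ time, an entry can be evaluated in $O(k)$ time. Arithmetic operations have unit cost, and $\log$ has base 2.

DEFINITION 1 (BOX). *Let $L$ be a power of two. A* box *of side $L$ has rows $[uL,(u+1)L)$ and columns $[vL,(v+1)L)$, where $u\ge0$ is an integer, $v-u\in\{2,3,4\}$ and $vL\le n$. Columns beyond $n$ are treated as copies of column $n$.*

There are $O(n/L)$ boxes of side $L$, and their substrings have lengths strictly between $L$ and $5L$. Every substring of length $l\ge2$ lies in a box, as we see by choosing $L$ with $2L\le l<4L$.

DEFINITION 2 ($\eta$-MONGE MATRIX). *For $\eta\ge0$, a matrix $M$ is* $\eta$-Monge *if, for all $i\le i'$ and $j\le j'$,*

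$$M(i,j)+M(i',j')\le M(i,j')+M(i',j)+\eta\,(i'-i)(j'-j). \tag{2}$$

LEMMA 1. *Consider a score $\sum_a f_a(Y_a)-g(l)$, where every $f_a$ is convex and $g(l+1)-2g(l)+g(l-1)\le\eta$ for all $l>L$. This score is $\eta$-Monge on every box of side $L$.*

PROOF. Let $U=(i,i')$, $V=(i',j)$ and $U'=(j,j')$. The entries in (2) are, in order, the scores of $UV$, $VU'$, $UVU'$ and $V$. For $x,y,x'\ge0$, convexity gives

$$f_a(x+y)+f_a(y+x')\le f_a(x+y+x')+f_a(y).$$

Also, $g(|UVU'|)-g(|UV|)-g(|VU'|)+g(|V|)$ is a sum of $|U||U'|$ second differences of $g$, each at most $\eta$. Adding these inequalities gives (2). Replacing columns beyond $n$ by column $n$ can only shorten $U'$. □

For a threshold $\alpha$, define

$$F_\alpha=l\,(X^2-\alpha)=\sum_a Y_a^2/p_a-(l^2+\alpha l). \tag{3}$$

By Lemma 1, $F_\alpha$ is 2-Monge on every box. The constant 2 does not depend on $S$, $k$, $P$ or $\alpha$.

The next lemma shows how one column can be used to divide a set of candidate rows.

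LEMMA 2. *Let $M$ be $\eta$-Monge, and let $R$ be a nonempty subset of an interval $I$ of rows. Let $J$ be an interval of columns with equal left and right halves $J_1,J_2$. Let $j^*$ be the last column of $J_1$, and let $i^*$ maximize $M(i,j^*)$ over $i\in R$. Put*

$$R_1=\{i\in R:i\ge i^*\},\qquad R_2=\{i\in R:i\le i^*\}.$$

*Then $|R_1|+|R_2|=|R|+1$, and for $b\in\{1,2\}$ and every $j\in J_b$,*

$$\max_{i\in R_b}M(i,j)\ge\max_{i\in R}M(i,j)-\eta|I||J|/2.$$

PROOF. The sets $R_1$ and $R_2$ cover $R$ and share only $i^*$. Take $j\in J_b$ and $i\in R\setminus R_b$. Then either $i<i^*$ and $j\le j^*$, or $i>i^*$ and $j>j^*$. In both cases, (2) gives

$$M(i,j)+M(i^*,j^*)\le M(i,j^*)+M(i^*,j)+\eta|I||J|/2.$$

Since $M(i,j^*)\le M(i^*,j^*)$, we get $M(i^*,j)\ge M(i,j)-\eta|I||J|/2$. □

We call this operation a *split* of $R$ over $J$. It evaluates $|R|$ entries.

## 4. THE $\epsilon$-MSS ALGORITHM

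We first search a single box of side $L$. A *block* is an interval of rows or columns obtained from a side of the box by repeated halving. Fix $A=2^q\le L$. A *tile* is a product $I\times J$ of blocks with $|I||J|=A$.

The loss in Lemma 2 depends only on the area $|I||J|$. We therefore keep the area fixed and vary the shape. Each tile has a set $R(I,J)\subseteq I$ of candidate rows. Initially a tile is one row high, so its only candidate is known without any evaluation. At each level the tiles double in height and halve in width, until they are one column wide. Algorithm 1 gives the details.

**Algorithm 1** Approximate column maxima of an $\eta$-Monge matrix

```
1: for each row i and each column block J of size A do
2:     R({i}, J) ← {i}
3: for h = 1 to q do
4:     for each row block I of size 2^h, with halves I1, I2, and
           each column block J of size 2A/2^h, with halves J1, J2 do
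5:         R ← R(I1, J) ∪ R(I2, J)
6:         (R(I, J1), R(I, J2)) ← split of R over J
7: for each column j do
8:     output the best entry (i, j) with i in some R(I, {j}), |I| = A
```

Every substring in a box of side $L$ is longer than $L$, so by (3) we can afford an error of $\epsilon L$ in $F_\alpha$. Let $A_L$ be the largest power of two not exceeding $\max\{1,\epsilon L/(2\log 2n)\}$. With $q=\log A_L$, we have

$$\frac{\epsilon L}{4\log 2n}\le A_L\le L,\qquad\text{and either } A_L=1 \text{ or } 2(q+1)A_L\le\epsilon L. \tag{4}$$

Algorithm 2 runs this search in every box and bisects on $\alpha$.

**Algorithm 2** Finding a substring within $2\epsilon$ of the MSS

```
1: U ← S[1...1];  lo ← 0;  hi ← n / p_min
2: while hi − lo > ε do
3:     α ← (lo + hi) / 2
4:     C ← all substrings of length 1
5:     for each box, of side L, do
6:         add to C the output of Algorithm 1 on F_α with A = A_L
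7:     if some substring in C has X² > α then
8:         U ← that substring;  lo ← α
9:     else hi ← α
10: return U
```

## 5. ANALYSIS OF THE $\epsilon$-MSS ALGORITHM

An individual candidate set may become large. The following lemma shows that their average size stays logarithmic.

LEMMA 3. *On an $\eta$-Monge matrix of side $L$, Algorithm 1 finds in every column an entry within $\eta qA$ of the column maximum. It evaluates at most $(q+1)^2L^2/A$ entries, and its other work is of the same order.*

PROOF. We claim that every tile of height $2^h$ satisfies

$$\max_{i\in R(I,J)}M(i,j)\ge\max_{i\in I}M(i,j)-\eta hA\qquad\text{for all } j\in J. \tag{5}$$

This is clear for $h=0$. The union in line 5 adds no error. The split in line 6 adds at most $\eta|I||J|/2=\eta A$ by Lemma 2. So (5) follows by induction, and the case $h=q$ gives the error bound.

Every level has $L^2/A$ tiles. Passing from one level to the next uses each old set once and performs $L^2/(2A)$ splits. Each split increases the total size by one. The sets at level $h$ thus have total size $(1+h/2)L^2/A$. Each of their elements is evaluated once, either in the next split or in line 8. Summing over $0\le h\le q$ completes the proof. □

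THEOREM 1. *For every string $S$, every model $P$ with positive probabilities and every $0<\epsilon\le1$, the $\epsilon$-MSS problem can be solved deterministically in time*

$$O\!\left(\frac{kn}{\epsilon}\,\log^4n\,\log\frac{n}{\epsilon p_{min}}\right).$$

PROOF. We show that Algorithm 2 maintains $X^2(U)\ge lo$ and $X^2_{max}\le hi+\epsilon$. Both hold initially by (1), and line 8 preserves the first.

For the second, suppose that some substring has $X^2>\alpha+\epsilon$. If its length is 1, it belongs to $C$. Otherwise it lies in a box of some side $L$, where it has $F_\alpha>\epsilon L$. By Lemmas 1 and 3 and by (4), the search of this box loses at most $2qA_L\le\epsilon L$. It therefore outputs a substring with $F_\alpha>0$, that is, with $X^2>\alpha$. So line 9 is executed only when $X^2_{max}\le\alpha+\epsilon$.

At termination, $X^2(U)\ge X^2_{max}-2\epsilon$. Running the algorithm with $\epsilon/2$ gives the required accuracy.

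By Lemma 3 and (4), a box of side $L$ takes $O(L\epsilon^{-1}\log^3n)$ evaluations. There are $O(n/L)$ boxes for each of $O(\log n)$ values of $L$. Each evaluation costs $O(k)$, and the bisection has $O(\log(n/(\epsilon p_{min})))$ steps. □

## 6. A MATCHING CONDITIONAL LOWER BOUND

OVH states that for every $\delta>0$ there is a constant $c$ with the following property: no $O(N^{2-\delta})$ time algorithm decides whether two lists of $N$ Boolean vectors of dimension $c\log N$ contain an orthogonal pair. It is implied by the Strong Exponential Time Hypothesis [16].

THEOREM 2. *Assume OVH. For all constants $0<\gamma\le1$ and $\delta>0$, there is a constant $k$ such that no algorithm solves the $n^{-\gamma}$-MSS problem in $O(n^{1+\gamma-\delta})$ time for the uniform model on $k$ letters. In particular, for every $\delta>0$ there is a fixed alphabet on which the exact MSS cannot be found in $O(n^{2-\delta})$ time.*

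We start from the following consequence of [14], which is derived in the appendix. A *positive pair* of two lists of vectors is a pair $x,y$, one from each list, with $x\cdot y>0$.

LEMMA 4. *Assume OVH. For every $\beta>0$ there is a constant $d$ for which the following problem has no $O(N^{2-\beta})$ time algorithm. Given two lists of at most $N$ vectors in $\mathbb Z^d$, each vector having coordinate sum zero and Euclidean norm at most $N^\beta$, decide whether there is a positive pair.*

The main step is to write many small instances of this problem into one string.

LEMMA 5. *Fix integers $r,d\ge1$, and put $k=2(2r+d)$ and $\theta=2500k^3$. For every perfect square $B\ge4$ there is an integer $T=O(B^{r+3})$ with the following property.*

*Suppose we are given $m$ pairs of lists. Each list has fewer than $B^r$ vectors in $\mathbb Z^d$, with coordinate sum zero and norm at most $B$. Then in $O(mT)$ time we can construct a string of length $8kTm$ over $k$ letters such that, under the uniform model:*

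*(a) if some pair of lists has a positive pair, then $X^2_{max}\ge2\theta+1/T$;*

*(b) otherwise, $X^2_{max}\le2\theta$.*

### 6.1 Strings from Paths

Let $D=2r+d$. The alphabet has a positive letter $c^+$ and a negative letter $c^-$ for each $c\in\{1,\ldots,D\}$. A word $U$ with count vector $Y$ has *duration* $\Delta=|U|/k$ and *deviation* $z(U)=Y-\Delta\mathbf 1\in\mathbb R^k$. The deviation is additive under concatenation.

On $\mathbb R^k$ we use the norm given by $\|z\|^2=\frac12\sum_a z_a^2$. We identify $u\in\mathbb R^D$ with the vector that has $u_c$ at $c^+$ and $-u_c$ at $c^-$. Its norm is then the Euclidean norm of $u$. By (1),

$$X^2(U)=2\theta+\frac{2\Phi(U)}{\Delta},\qquad\text{where }\ \Phi(U)=\|z(U)\|^2-\theta\Delta. \tag{6}$$

Adding a letter $a$ at either end of $U$ moves $z$ by distance less than 1. It changes $\Phi$ by

$$z_a(U)+\tfrac12(1-1/k)-\theta/k. \tag{7}$$

Let $\pi:[0,4T]\to\mathbb R^D$ be a path that starts and ends at 0 and has 1-Lipschitz coordinates. The *word of $\pi$* consists of $4T$ *rounds* of $k$ letters, numbered from 0. For each $c$, round $t$ contains the letters $c^+c^+$, $c^+c^-$ or $c^-c^-$, according as $\lfloor\pi_c(t+1)\rfloor-\lfloor\pi_c(t)\rfloor$ is $1$, $0$ or $-1$. Within each round, all negative letters come first.

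The first $t$ rounds have deviation exactly $\lfloor\pi(t)\rfloor$, with the floor taken in each coordinate. In particular, the whole word has deviation zero. A prefix of any duration $\tau$ has deviation within $k+2\sqrt D\le2k$ of $\pi(\tau)$.

### 6.2 Construction of the Hard Strings

Consider one pair of lists. Pad them with zero vectors and index them as $x_s$ and $y_s$ for $0\le s<B^r$, with $x_0=y_0=0$.

Two paths will visit these vectors in order. A later visit costs more duration, and we compensate for this exactly by means of extra coordinates that act as a clock. Let $s_0,\ldots,s_{r-1}$ be the base-$B$ digits of $s$, least significant first. Put $\lambda=2\sqrt B$ and $K=5\theta B^2$, and define

$$\Lambda=(\lambda^h)_{0\le h<r},\qquad \kappa_s=(s_h\lambda^h)_{0\le h<r}.$$

In $\mathbb Z^r\times\mathbb Z^r\times\mathbb Z^d$, let

$$W=\theta K(\Lambda,\Lambda,\mathbf 1),\qquad w_s=\theta(\kappa_s,0,x_s),\qquad w'_s=\theta(0,\kappa_s,y_s).$$

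Finally, define the times

$$T=\frac{2\|W\|^2}{\theta},\qquad t_s=\frac{4W\cdot w_s+\|w_s\|^2}{\theta}, \tag{8}$$

and define $t'_s$ from $w'_s$ in the same way. All these times are integers, $t_0=t'_0=0$, and

$$T=2\theta K^2(2\|\Lambda\|^2+d)=O(B^{r+3}).$$

LEMMA 6. *For $s<u$ we have $0<\|w_u-w_s\|^2\le t_u-t_s$. Moreover, $t_s\le T/2$ for every $s$. The same holds for $w'$ and $t'$.*

PROOF. Since $x_s$ has coordinate sum zero,

$$t_s=\theta\,(4K\,\Lambda\cdot\kappa_s+\|\kappa_s\|^2+\|x_s\|^2).$$

Let $h$ be the most significant digit at which $s$ and $u$ differ. As $\lambda^2=4B$,

$$\Lambda\cdot(\kappa_u-\kappa_s)\ge\lambda^{2h}-(B-1)\sum_{j<h}\lambda^{2j}\ge\lambda^{2h}/2.$$

Both $\|\kappa_u-\kappa_s\|^2$ and $\big|\|\kappa_u\|^2-\|\kappa_s\|^2\big|$ are at most $B^2\sum_{j\le h}\lambda^{2j}\le2B^2\lambda^{2h}$. Hence

$$t_u-t_s\ge\theta(2K-3B^2)\lambda^{2h}\ge6\theta^2B^2\lambda^{2h}\ge\|w_u-w_s\|^2>0.$$

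Finally, $t_s\le6\theta KB\|\Lambda\|^2$, whereas $T\ge4\theta K^2\|\Lambda\|^2$. □

We now define two piecewise linear functions on $[0,4T]$. The scalar function $H$ has vertices $(0,0)$, $(T,1)$, $(2T,1)$ and $(4T,0)$. The vector function $w$ has vertices $(0,0)$, then $(T+t_s,w_s)$ for all $s$, then $(2T,0)$ and $(4T,0)$. We have

$$\|w(\tau')-w(\tau)\|^2\le\tau'-\tau\qquad\text{for all }\tau\le\tau'. \tag{9}$$

Indeed, Lemma 6 gives (9) at pairs of vertices, using $\|w_s\|^2\le t_s\le T-t_s$ for the vertices at 0. The vertex times cut the region $\tau\le\tau'$ into rectangles and triangles. On each of these, the left side of (9) minus the right side is convex, so it is largest at a corner.

Put $\pi=HW+w$. Define $w'$ and $\pi'=HW+w'$ in the same way from the second list.

The coordinates of these paths are 1-Lipschitz. To see this, note that $H$ and $w$ never vary at the same time, and that $\|W\|_\infty\le T$. Also, each edge of $w$ has an integer displacement $v$, so $\|v\|_\infty\le\|v\|^2$, which is at most the duration of the edge.

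The *gadget* for this pair of lists is the reversed word of $\pi$ followed by the word of $\pi'$. The cut between the two words is its *centre*, and its two ends are *junctions*. The string $S$ is the concatenation of the $m$ gadgets. It has length $8kTm$ and can be written down in linear time.

### 6.3 Analysis of the Hard Strings

PROOF OF LEMMA 5. For a given gadget, define

$$\Psi(\tau,\tau')=\|\pi(\tau)+\pi'(\tau')\|^2-\theta(\tau+\tau').$$

Expanding $\|2W+w_s+w'_u\|^2$ and using (8), we get

$$\Psi(T+t_s,\,T+t'_u)=2\,w_s\cdot w'_u=2\theta^2\,x_s\cdot y_u. \tag{10}$$

Consider the substring that extends $T+t_s$ rounds to the left of the centre and $T+t'_u$ rounds to the right. Both paths are at integer points at these times, so its $\Phi$ value equals (10). Its duration is at most $3T$. Part (a) now follows from (6).

For (b), suppose that a substring $U$ of duration $\Delta$ has $\Phi(U)>0$. We find a positive pair in three steps.

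*(i) The substring lies in one gadget and contains its centre.* Each half of a gadget has deviation zero. Take a prefix of $S$ that ends in some gadget, $\tau$ rounds from its centre. Its deviation is within $2k$ of $\pi'(\tau)$ if it ends on the right, and within $2k$ of $-\pi(\tau)$ if it ends on the left.

Write this approximating vector as $\hat HW+\hat w$, where $(\hat H,\hat w)$ is $(H,w')$ on the right and $(-H,-w)$ on the left. Both functions vanish at all centres and junctions. Along the whole string, measured in rounds, $\hat H$ is therefore $(1/T)$-Lipschitz. By (9), applied separately at the two ends if they lie in different halves, $\hat w$ changes by at most $\sqrt{2\Delta}$ across $U$.

Let $\rho$ be the change in $\hat H$ across $U$, so that $|\rho|\le\min\{2,\Delta/T\}$. Since $\Delta\ge1/k$,

$$\|z(U)-\rho W\|\le\sqrt{2\Delta}+4k\le5k^{3/2}\sqrt\Delta=0.1\sqrt{\theta\Delta}.$$

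As $\Phi(U)>0$, this forces $|\rho|\,\|W\|>0.9\sqrt{\theta\Delta}$. Using $\|W\|^2=\theta T/2$, we obtain

$$\rho^2T>1.62\,\Delta. \tag{11}$$

Together with $\Delta\ge|\rho|T$, this gives $|\rho|>1.62$.

Every cut is at least $2T|\hat H|$ rounds away from every junction. If $U$ contained a junction, we would have $\Delta\ge2T|\rho|$. Then (11) would give $|\rho|>3.24$, which is impossible. So $U$ lies in one gadget. Since $|\rho|>1$, it extends some $\tau$ rounds to the left of the centre and some $\tau'$ rounds to the right, with $H(\tau)+H(\tau')>1.62$.

*(ii) The ends can be moved to boundaries of rounds.* Every coordinate of $W$ is at least $\theta K$, and every coordinate of $w$ and $w'$ is at least $-\theta B$. So all $D$ coordinates of $\pi(\tau)+\pi'(\tau')$ are at least $1.62\,\theta K-2\theta B\ge\theta K$.

While the two ends of $U$ move within their rounds, $z(U)$ stays within distance $6k$ of this vector. Throughout, we thus have $z_a(U)\ge\theta$ for every positive letter and $z_a(U)\le-\theta$ for every negative letter. By (7), adding a negative letter decreases $\Phi$, and adding a positive letter increases it.

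Read outward from the centre, every round has its negative letters first. As one end crosses its round, $\Phi$ therefore falls and then rises, and it is largest at a boundary of the round. We move the two ends in turn to such boundaries, at integer distances $t$ and $t'$ from the centre, without decreasing $\Phi$.

Now $z(U)=\lfloor\pi(t)\rfloor+\lfloor\pi'(t')\rfloor$. Its $D$ coordinates are positive and no larger than those of $\pi(t)+\pi'(t')$. Hence $\Psi(t,t')\ge\Phi(U)>0$.

*(iii) The ends can be moved to vertices.* The function $\Psi$ is convex on each rectangle given by an edge of $\pi$ and an edge of $\pi'$. So it is positive at some pair of vertices.

The vertices at times $2T$ and $4T$ repeat the points visited at times $T$ and $0$. Replacing them by those earlier vertices only increases $\Psi$. Next, $\Psi(0,0)=0$. Since $W\cdot w_s\ge0$, we also have

$$\Psi(T+t_s,0)=-\|W\|^2-2W\cdot w_s<0,$$

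and likewise $\Psi(0,T+t'_u)<0$. The only remaining pairs are those in (10). Thus $x_s\cdot y_u>0$ for some $s$ and $u$. □

PROOF OF THEOREM 2. By decreasing $\gamma$ slightly and decreasing $\delta$, we may assume that $\gamma$ is rational and $\delta\le\gamma$. Put

$$\mu=\frac{2\gamma}{1+\gamma}\le1,\qquad r=\lceil16/\delta\rceil,\qquad\beta=\min\{\delta/2,\ \mu/r\}.$$

Note that $\gamma(2-\mu)=\mu$ and $(1+\gamma)(2-\mu)=2$. Take $d$ from Lemma 4 and $k$ from Lemma 5. Suppose that the $n^{-\gamma}$-MSS problem on $k$ letters can be solved in $O(n^{1+\gamma-\delta})$ time.

Given an instance of Lemma 4 with $N$ large, let $B$ be the least perfect square that is at least $N^{\mu/r}$. Cut each list into $O(N^{1-\mu})$ groups of fewer than $B^r$ vectors, and apply Lemma 5 to all pairs of groups. Then $T=O(N^{\mu(1+3/r)})$, and the string has length $O(N^{2-\mu+3\mu/r})$. Since $\mu\le2-\mu$, we can repeat gadgets until the length is

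$$n=\Theta\big(N^{(2-\mu)(1+4/r)}\big).$$

Now $n^\gamma=\Theta(N^{\mu(1+4/r)})$, so $n^{-\gamma}<1/T$ for large $N$. By Lemma 5, the substring returned has $X^2>2\theta$ exactly when the instance has a positive pair.

The total time, including the construction, is $O(n^{1+\gamma-\delta})$. As a power of $N$, it has exponent

$$(1+4/r)\big(2-(2-\mu)\delta\big)\le2-\delta+8/r\le2-\beta.$$

This contradicts Lemma 4. The statement about the exact MSS follows from the case $\gamma=1$. □

## 7. OTHER VARIANTS OF THE PROBLEM

We now treat the three variants posed in [13], and then the likelihood ratio statistic. Substrings at different positions count as different.

### 7.1 Substrings above a Threshold

THEOREM 3. *Given $\alpha$ and $0<\epsilon\le1$, we can enumerate a set that contains every substring with $X^2>\alpha$ and only substrings with $X^2>\alpha-\epsilon$. For every $t$, the enumeration produces $t$ substrings or finishes within $\tilde O(k(n/\epsilon+t))$ time.*

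PROOF. Check substrings of length 1 directly. Run Algorithm 1 on $F_\alpha$ in every box, and keep all the sets $R(I,J)$. Split each of these sets recursively, with $I$ fixed, until one candidate or one column remains. In the latter case, keep the best candidate for that column.

A split preserves the sum of $|R|-1$ over the sets. At each depth of the recursion, the sets with at least two elements therefore have total size at most $2|R(I,J)|$. So this stage increases the cost by only a logarithmic factor.

The additional loss is at most $2|I|(|J|/2+|J|/4+\cdots)\le2A_L$, and there is no loss if $A_L=1$. By (4) and (5), for every block $I$ with $|I|\le A_L$ and every column $j$, we can now look up in $O(\log n)$ time a row $i\in I$ whose entry is within $\epsilon L$ of the best in $I$.

For each column $j\le n$ of the box, visit every row block of size $A_L$. If the row looked up satisfies $F_\alpha(i,j)>-\epsilon L$, report $(i,j)$ and recursively visit the two halves of the block, if it has any. Every reported substring has $X^2>\alpha-\epsilon$. Every block containing an entry with $F_\alpha>0$ passes the test, so all such entries are reported.

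A substring lies in at most three boxes and is reported $O(\log n)$ times in each. We remove duplicates with a search tree. Apart from the $\tilde O(n/\epsilon)$ initial visits, there are at most two visits per report. □

Filtering the output solves the threshold problem *exactly* in $\tilde O(k(n/\epsilon+Z))$ time, where $Z$ is the number of substrings with $X^2>\alpha-\epsilon$.

### 7.2 Top-t Substrings

For $1\le t\le\binom{n+1}{2}$, we can find in $\tilde O(k(n/\epsilon+t))$ time a set of $t$ substrings such that no omitted substring exceeds a chosen one by more than $2\epsilon$.

We bisect on $\alpha$, starting from $lo=0$ and $hi=n/p_{min}$, and maintain two lists. The first holds $t$ substrings with $X^2>lo-\epsilon$ and is initially arbitrary. The second is initially empty. It holds fewer than $t$ substrings, all with $X^2>hi-\epsilon$, and includes every substring with $X^2>hi$.

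At the midpoint $\alpha$, run the enumeration of Theorem 3 until it has produced $t$ substrings. If it reaches $t$, update $lo$ and the first list. Otherwise update $hi$ and the second list. When $hi-lo\le\epsilon$, fill the second list to size $t$ from the first. Every chosen value then exceeds $lo-\epsilon$, and every omitted value is at most $lo+\epsilon$.

### 7.3 Substrings above a Given Length

To consider only lengths greater than an integer $\Gamma_0<n$, shift the columns of all boxes to the right by $\Gamma_0$ and discard the boxes that start beyond column $n$. The remaining boxes cover exactly the lengths from $\Gamma_0+2$ on. Substrings of length $\Gamma_0+1$ take the place of those of length 1 in Algorithm 2. Lengths in a box of side $L$ still exceed $L$, so Theorem 1 holds with the same proof.

### 7.4 The Likelihood Ratio Statistic

The likelihood ratio statistic can be written as

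$$G^2=\sum_a2Y_a\ln(Y_a/p_a)-2l\ln l.$$

By Lemma 1, it is $(2/L)$-Monge on boxes of side $L$, so no bisection is needed. Algorithm 1 with $A=A_L$ has error at most $2qA_L/L\le\epsilon$. Counting a logarithm as one operation, we can thus maximize $G^2$ within additive error $\epsilon$ in $O(kn\epsilon^{-1}\log^4n)$ time, independently of $P$.

## 8. CONCLUSIONS AND FUTURE WORK

On any string, the largest chi-square value of a substring can be approached within $\epsilon$ in $\tilde O(kn/\epsilon)$ time. Under OVH, the resulting exponent cannot be improved for all fixed alphabets at any error $n^{-\gamma}$ with $0<\gamma\le1$.

The alphabet in the lower bound grows as $\delta$ decreases, and the optimal exponent for each individual alphabet size is not determined here. Our lower bound also uses the quadratic form of $X^2$, and we have not proved one for $G^2$. Finally, we have not evaluated the algorithm experimentally, and reducing its logarithmic factors would matter in practice.

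## REFERENCES

[1] D. Agarwal, J. M. Phillips, and S. Venkatasubramanian. The hunting of the bump: On maximizing statistical discrepancy. In *SODA*, 2006.

[2] P. K. Agarwal, H. Edelsbrunner, O. Schwarzkopf, and E. Welzl. Euclidean minimum spanning trees and bichromatic closest pairs. *Discrete Comput. Geom.*, 6, 1991.

[3] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2, 1987.

[4] T. Bernholt, F. Eisenbrand, and T. Hofmeister. A geometric framework for solving subsequence problems in computational biology efficiently. In *SoCG*, 2007.

[5] E. Candès, L. Demanet, and L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.*, 7, 2009.

[6] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16, 2020.

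[7] Y. Chen. Min-plus products and dynamic programming with few violations of the adjacent Monge inequalities. arXiv:2611.34733, 2026.

[8] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13, 1967.

[9] S. Dutta and A. Bhattacharya. Mining statistically significant substrings based on the chi-square measure. arXiv:1002.4315, 2010.

[10] D. Lipson, Y. Aumann, A. Ben-Dor, N. Linial, and Z. Yakhini. Efficient calculation of interval scores for DNA copy number data analysis. *J. Comput. Biol.*, 13, 2006.

[11] M. Matheny and J. M. Phillips. Computing approximate statistical discrepancy. arXiv:1804.11287, 2018.

[12] E. Michielssen and A. Boag. A multilevel matrix decomposition algorithm for analyzing scattering from large structures. *IEEE Trans. Antennas Propag.*, 44, 1996.

[13] M. Sachan and A. Bhattacharya. Mining statistically significant substrings using the chi-square statistic. *PVLDB*, 5(10), 2012. arXiv:1207.0144.

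[14] B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

[15] G. Walther. Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist.*, 38, 2010.

[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 348, 2005.

[17] R. Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. In *SODA*, 2018.

## APPENDIX

We derive Lemma 4 using the Chinese remainder and tensor square techniques of [6, 17]. The argument is included because we need a constant dimension together with small entries.

For integers $m$ and $\omega$, a *$(b,Q)$-code* consists of maps $\varphi,\psi:\{0,1\}^b\to\{0,\ldots,Q-1\}^\omega$ and a set $V$ of integers with the following property. If $x,y\in\{0,1\}^{bm}$ are cut into blocks $x_i,y_i$ of $b$ bits, then

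$$x\cdot y=0\iff\sum_{i=1}^m\varphi(x_i)\cdot\psi(y_i)\in V. \tag{12}$$

LEMMA 7 (SAHA, XU AND YE [14, LEMMA 3.1]). *There are absolute constants $K_0$, $m_0$ and $\omega$ such that a $(b,\lceil m^{K_0b\sqrt m}\rceil)$-code exists for all $m\ge m_0$ and $b\ge1$.*

PROOF OF LEMMA 4. We may assume $\beta\le1$. Let $c$ be the constant for which OVH excludes the exponent $2-\beta/2$. By Lemma 7, for each $m\ge m_0$ there is an integer $\sigma\ge2$, with $\sigma=O(\sqrt m\log m)$, such that $(b,2^{\sigma b})$-codes exist for all $b$. Fix $m$ so large that $3\sigma c/m<\beta/8$.

Take two lists of $N_0$ Boolean vectors of dimension $c\log N_0$, with $N_0$ large. Put $b=\lceil\frac12\log\log N_0\rceil$ and $Q=2^{\sigma b}$. Then $Q$ is polylogarithmic in $N_0$ and at least $\log N_0$.

There are $Q^{2\omega2^b}=N_0^{o(1)}$ possible pairs of maps. Each can be tested on all $2^{2bm}=N_0^{o(1)}$ inputs, taking $V$ to be the set of sums in (12) that arise from orthogonal inputs. Exhaustive search thus finds a $(b,Q)$-code in $N_0^{o(1)}$ time.

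Let $u=\lceil c\log N_0/(bm)\rceil$, which is at most $Q$. By the prime number theorem, we can choose $u$ distinct primes in $(m\omega Q^2,Q^3]$. Pad each input vector with zeros and cut it into $u$ pieces of $bm$ bits. Encode each piece blockwise as a vector in $\mathbb Z^{m\omega}$, using $\varphi$ for the first list and $\psi$ for the second. Combine the $u$ encodings coordinatewise by the Chinese remainder theorem, with one prime for each piece. This maps $x$ and $y$ to nonnegative vectors $\bar x,\bar y\in\mathbb Z^{m\omega}$ with entries less than

$$E=Q^{3u}=N_0^{3\sigma c/m+o(1)}=o(N_0^{\beta/8}).$$

For each piece, the sum in (12) is smaller than the corresponding prime. It therefore equals the residue of $\bar x\cdot\bar y$ modulo that prime. Let $\bar V$ be the set of integers in $[0,m\omega E^2]$ whose $u$ residues all lie in $V$. Then $x\cdot y=0$ exactly when $\bar x\cdot\bar y\in\bar V$.

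For each $x$ in the first list, put $\xi=(\bar x,1)$. For each $y$ in the second list and each $v\in\bar V$, put $\zeta=(\bar y,-v)$. Then

$$(1,\ \xi\otimes\xi)\cdot(1,\ -\zeta\otimes\zeta)=1-(\bar x\cdot\bar y-v)^2,$$

which is positive exactly when $\bar x\cdot\bar y=v$. Replace each vector $a$ on the left side by $(a,-a)$. This makes its coordinate sum zero and doubles all inner products.

The resulting lists have a positive pair exactly when the original lists have an orthogonal pair. They contain $O(N_0E^2)$ vectors of norm $O(E^4)$, in the constant dimension $d=2+2(m\omega+1)^2$. For large $N_0$, they form an instance of Lemma 4 with $N=\lceil N_0^{1+\beta/4}\rceil$, constructed in $N^{1+o(1)}$ time. An $O(N^{2-\beta})$ time algorithm would therefore solve the original instance in $O(N_0^{2-\beta/2})$ time, contradicting the choice of $c$. □
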